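\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\E}{\mathbb{E}}

\begin{document}
\title{A Sharp Threshold for the Minimum Price in the Stahl Search Model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies a minimum price in Stahl's search model with unit demand, a high valuation and any number of sellers. Kuniavsky (2014) found a level $P^*$ from which it is an equilibrium for all sellers to charge the minimum. We prove that strictly above $P^*$ they do so in every equilibrium with a common reserve price, even when sellers may mix and use different strategies. The strict inequality is needed. At $P^*$ itself, three or more sellers have other pure equilibria, and with many sellers these can be far more expensive than Stahl's equilibrium. For symmetric equilibria we also allow any bounded distribution of search costs with a positive mass of shoppers. We give the threshold explicitly, and show that a minimum price at this level yields a strictly lower average price than any other minimum price, or none.
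\end{abstract}

\section{Introduction}

Minimum prices are usually meant to make a good more expensive. Scotland's minimum price per unit of alcohol is a prominent example. When consumers must search for prices, however, the effect can be reversed. If many stores charge the legal minimum, a consumer who meets a higher price has a good reason to walk away, and this disciplines the expensive stores.

Kuniavsky \cite{K} makes this point in the model of Stahl \cite{S89}, with a share $\mu$ of informed consumers and a search cost $c$ for the others. His main theorem states that, for a minimum price weakly above $P^*=c(1-\mu)/\mu$, the unique \emph{pure} equilibrium has all sellers charging the minimum. Mixed equilibria are excluded only for two sellers, with the help of a plot. The fall in prices is shown for two and three sellers. Asymmetric equilibria and heterogeneous searchers are listed as open problems.

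Related effects are known. Fershtman and Fishman \cite{FF} show that price and wage controls can backfire by changing the incentive to search. In Ireland \cite{I}, a floor lowers the expected price offered and leaves the expected price paid unchanged. In Rhodes and Yang \cite{RY}, a manufacturer chooses a floor that just removes retail price dispersion, and consumers gain in aggregate. Without a floor, markets of this kind have many asymmetric equilibria once there are three sellers; see Baye, Kovenock and de Vries \cite{BKV} and Kuniavsky \cite{Kasym}. So a legislator needs to know whether a floor forces the low price or only permits it, and whether the answer depends on all searchers having the same cost.

\subsection{Results Overview}

Theorem \ref{main} keeps the model of \cite{K}, including its common reserve price. For any number $N$ of sellers and any minimum price strictly above $P^*$, all sellers charge the minimum in every equilibrium, pure or mixed, symmetric or asymmetric. The threshold is exact. At $P^*$ uniqueness fails for every $N\ge3$, even among pure equilibria, which corrects the boundary case of the theorem in \cite{K}. The expected price offered (EPO) can then exceed that of Stahl's equilibrium by a factor of order at least $\log N$.

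Theorem \ref{hetero} concerns symmetric equilibria, with any bounded distribution of search costs and a positive mass of shoppers. If $S(t)$ is the mass of consumers with cost at least $t$, the threshold becomes
\[
\max_{t>0}\frac{tS(t)}{1-S(t)} .
\]
From this level on, all sellers charge the minimum. Below it, and in particular without regulation, the average price paid is strictly above the threshold. To our knowledge both theorems are new.

Section 2 presents the model. Section 3 introduces the minimum price, and Section 4 adds heterogeneous searchers. A discussion and a summary follow. The longer proofs are in the appendix.

\section{Stahl Model}

A homogeneous good is sold by $N\ge2$ sellers at zero cost. A unit mass of consumers buy one unit each. Their valuation $M$ is an upper bound on prices. A share $\mu\in(0,1)$ are shoppers, who see all prices. The others are searchers, who visit stores in uniformly random order with free recall. The first visit is free and each further visit costs $c>0$.

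\subsection{Game Structure}

Sellers simultaneously choose distributions $F_i$ on $[P_C,M]$, where $P_C$ is the minimum price. The original model has $P_C=0$. Prices $p_i$ are drawn independently, and $p_{\min}$ denotes the lowest. Shoppers buy at $p_{\min}$. Searchers share a reserve price $P_M\le M$. They buy at the first quote not exceeding $P_M$, and if there is none they buy at $p_{\min}$ after visiting every store. Ties are broken uniformly.

\subsection{Utilities and Equilibrium}

Sellers maximize expected revenue. Searchers minimize the expected sum of price and search costs. An \emph{equilibrium} consists of distributions $F_i$ and a reserve price $P_M$ such that:
\begin{itemize}
\item[(E1)] Each $F_i$ is a best response.
\item[(E2)] Given the $F_i$, no rule for stopping on the basis of the quotes seen is better for a searcher than the reserve price rule.
\item[(E3)] After a first quote above $P_M$, searching on is optimal for some belief about which seller made that quote.
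\end{itemize}
Condition (E3) excludes empty threats. Our uniqueness proof uses only (E1) and (E2).

Let $\alpha_i(p)$ be the expected share of shoppers that seller $i$ wins at price $p$. When no rival exceeds $P_M$, her profit at $p\le P_M$ is $(1-\mu)/N$ times
\begin{equation}\label{profit}
u_i(p)=p\bigl(1+\kappa\alpha_i(p)\bigr),\qquad \kappa=\frac{N\mu}{1-\mu}.
\end{equation}
In Stahl's symmetric equilibrium of the original model \cite{S89}, each price is distributed as $P_M/(1+\kappa x^{N-1})$ with $x$ uniform on $[0,1]$. Its EPO, denoted $E_N$, satisfies $P_M=E_N+c$, provided that this is below $M$. Until Section 4 we take the valuation high enough not to bind: $M>\max\{E_N+c,\ P_C+cN\}$.

\section{Minimum Price}

\begin{definition}
As in \cite{K}, let $P^*=c(1-\mu)/\mu$. Equivalently, $P^*=cN/\kappa$.
\end{definition}

\begin{theorem}\label{main}
Let $N\ge2$ and $P_C>0$. Consider all equilibria with a common reserve price, including mixed and asymmetric ones.
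\begin{itemize}
\item[(a)] There is an equilibrium in which all sellers charge $P_C$ if and only if $P_C\ge P^*$.
\item[(b)] If $P_C>P^*$, then in every equilibrium all sellers charge $P_C$ with probability one.
\item[(c)] If $P_C=P^*$, the conclusion of (b) holds if and only if $N=2$.
\end{itemize}
\end{theorem}

The proof is in the appendix. Part (a) is the calculation of \cite{K}, and the main content is (b).

The idea behind (b) is that searching and sharing the shoppers are governed by the same number. Suppose that a seller charges $p>P_C$ while $k\ge1$ of her rivals charge $P_C$. By joining them she would win a share $1/(k+1)$ of the shoppers. She declines only if $p-P_C\ge\kappa P_C/(k+1)$. A searcher in her store needs $N/(k+1)$ further visits on average to find $P_C$, and so stays only if $p-P_C\le cN/(k+1)$. Together these force $P_C\le P^*$. Most of the proof deals with profiles in which nobody is certain to charge $P_C$.

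\subsection{Lower Prices}

\begin{corollary}\label{lower}
For every $N\ge2$ the interval $(P^*,E_N)$ is nonempty. For any minimum price in it, every equilibrium has a lower EPO than Stahl's equilibrium.
\end{corollary}

\begin{proof}
In Stahl's equilibrium total profit is $(1-\mu)(E_N+c)$. It also equals $\mu\E p_{\min}+(1-\mu)E_N$. This gives the known identity $\E p_{\min}=P^*$ (see \cite{JPW}). Prices are dispersed, so $E_N>P^*$. Now apply Theorem \ref{main}(b).
\end{proof}

\subsection{Example}

Take $N=3$, $\mu=1/2$ and $c=1$, so that $P^*=1$. With $P_C=1$ and $P_M=2$, the prices $(1,1,2)$ form an equilibrium. The expensive seller earns $1/3$, just as she would at the minimum. Each cheap seller earns $5/12$, and would earn at most $1/3$ at a higher price. The general construction is as follows.

\begin{proposition}\label{asym}
Let $2\le k\le N-1$ and $\frac{k}{k+1}P^*\le P_C\le P^*$. There is an equilibrium in which $k$ sellers charge $P_C$ and the others charge $P_M=P_C+cN/(k+1)$.
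\end{proposition}

\begin{proof}
Every seller has a rival at $P_C$, and prices above $P_M$ sell nothing. So only $P_C$ and $P_M$ can be best responses. By (\ref{profit}), nobody gains by switching if
\[
\frac{\kappa P_C}{k+1}\le P_M-P_C\le\frac{\kappa P_C}{k},
\]
which is the assumed range of $P_C$.

Consider a searcher who has seen only the price $P_M$ and has $n$ stores left. Searching until she finds $P_C$ costs $c(n+1)/(k+1)$ on average. After the first quote this equals $P_M-P_C$, and later it is smaller. So if she starts searching it is best to finish, and this is exactly as good as buying at once. This gives (E2). For (E3), let her attribute a quote above $P_M$ to an expensive seller.
\end{proof}

These equilibria can be very costly. With $P_C=P^*$ and $k=2$, the EPO is $P^*+c(N-2)/3$. In Stahl's equilibrium, once $\kappa>1$,
\[
\frac{c}{E_N+c}=\int_0^1\frac{\kappa x^{N-1}}{1+\kappa x^{N-1}}\,dx\ge\frac12\left(1-\kappa^{-1/(N-1)}\right).
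\]
Hence $E_N=O(N/\log N)$ for fixed $c$ and $\mu$. A minimum price of exactly $P^*$ can therefore multiply the EPO by a factor of order at least $\log N$. Any slightly higher minimum price must lower it.

\section{Heterogeneous Searchers}

Now let search costs differ, in the spirit of Stahl \cite{S96}. There is still a mass $\mu\in(0,1)$ of shoppers. The costs of the searchers follow an arbitrary distribution on $(0,\bar c]$, possibly with atoms and gaps, and $M>\bar c/\mu$. For $t>0$, let $S(t)$ be the mass of consumers with cost at least $t$.

When all sellers use $F$, the optimal reserve price $r(t)$ of a searcher with cost $t$ solves $\E_F(r(t)-p)^+=t$. A \emph{symmetric equilibrium} is a distribution $F$ on $[P_C,M]$ that is a best response when the rivals use $F$ and searchers use these reserve prices. Some searchers may now visit several stores. Let $A$ be the average price paid by all consumers.

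\begin{definition}
Let $\displaystyle P^*_S=\max_{0<t\le\bar c}\frac{tS(t)}{1-S(t)}$.
\end{definition}

The maximum is positive and is attained, since the ratio is upper semicontinuous and vanishes as $t\to0$. With a single search cost, $P^*_S=P^*$.

\begin{theorem}\label{hetero}
In this model let $N\ge2$ and $0\le P_C\le M$.
\begin{itemize}
\item[(a)] If $P_C\ge P^*_S$, there is exactly one symmetric equilibrium, and in it all sellers charge $P_C$.
\item[(b)] If $P_C<P^*_S$, every symmetric equilibrium satisfies
\[
\E p_{\min}\le P^*_S<A\le \mathrm{EPO}.
\]
\end{itemize}
\end{theorem}

The proof is in the appendix. It follows that, across all minimum prices and their symmetric equilibria, $P^*_S$ is the unique minimizer of the average price paid and of the EPO. It also removes all spending on search, so it uniquely maximizes aggregate consumer surplus. It does not depend on $N$. For example, uniform search costs on $(0,\bar c]$ give $P^*_S=\bar c\,(1-\sqrt\mu)/(1+\sqrt\mu)$.

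\section{Discussion}

With a single search cost, symmetric equilibria point to a minimum price of exactly $P^*$. Theorem \ref{main} and Proposition \ref{asym} show that a legislator who wants low prices should choose slightly more. At $P^*$ a seller is indifferent between sharing the shoppers and charging the reserve price. Each further seller who leaves the minimum makes it harder to find, and so supports a higher reserve price. Any margin above $P^*$ breaks this indifference.

The gains are not shared equally. By Theorem \ref{hetero}(b), shoppers never gain when the minimum price is raised to $P^*_S$. The searchers' total gain is nevertheless strictly larger than the shoppers' loss.

\subsection{Model Relevancy}

Both theorems assume unit demand, identical sellers and a high valuation. Theorem \ref{main} does not cover equilibria in which searchers use rules other than a common reserve price, although it allows them to deviate to such rules. Corollary \ref{lower} takes Stahl's symmetric equilibrium as the benchmark, as \cite{K} does. Theorem \ref{hetero} is limited to symmetric equilibria, and its part (b) does not assert existence.

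\section{Summary}

With a common reserve price, a minimum price strictly above $P^*$ determines the market price for any number of sellers. At $P^*$ it does so only in a duopoly. In symmetric equilibria the price reduction extends to every bounded distribution of search costs with a positive mass of shoppers, with $P^*_S$ in place of $P^*$.

\subsection{Future Research}

We do not know whether asymmetric equilibria can survive strictly above $P^*_S$ when search costs differ. Sellers of different sizes and elastic demand are further natural extensions.

\appendix
\section{Omitted Proofs}

We start with two inequalities. They are needed only in Step 6 of the proof of Theorem \ref{main}.

\begin{lemma}\label{product}
If $0\le\xi_k\le x_k<1$ for finitely many indices $k$, then
\[
2\sum_k x_k\xi_k+\prod_k(1-\xi_k)\le\int_0^1\prod_k\max\left\{1,\frac{t}{1-x_k}\right\}dt .
\]
\end{lemma}

\begin{proof}
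The left side is affine in each $\xi_k$, so we may assume $\xi_k\in\{0,x_k\}$. Deleting an index with $\xi_k=0$ leaves the left side unchanged and does not raise the right side. So assume $\xi_k=x_k>0$, and add the indices one at a time in decreasing order of $x_k$. With no indices both sides equal $1$.

Suppose that $x$ is added to $x_1,\dots,x_n\ge x$, and let $U=\prod_{k\le n}(1-x_k)^{-1}\ge(1-x)^{-n}$. The left side grows by $2x^2-x/U$. The right side grows by
\[
\int_{1-x}^1Ut^n\left(\frac t{1-x}-1\right)dt\ \ge\ U\left(1-\frac x3\right)^n\frac{x^2}{2(1-x)}\ \ge\ \frac{\sqrt U\,x^2}{2(1-x)} .
\]
Here we used Jensen's inequality and $1-x/3\ge\sqrt{1-x}$. The second increment is the larger one, because
\[
\frac1{Ux}+\frac{\sqrt U}{2(1-x)}\ge\left(U^{-1/2}+2\cdot\frac{U^{1/4}}{2\sqrt2}\right)^2\ge\frac94>2
\]
by Cauchy--Schwarz and the AM--GM inequality for three terms.
\end{proof}

For the second inequality, fix $m\ge1$ and numbers $0<a_1\le\dots\le a_m\le z\le1$. Let $\lambda_k(u)=1-u+a_ku$, $\lambda(u)=1-u+zu$ and $\Pi_j=\prod_{k\ne j}\lambda_k$. Note that
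\begin{equation}\label{lam}
(a_k/z)\lambda\le\lambda_k\le\lambda\quad\text{on }[0,1].
\end{equation}
Integrals without limits are over $u\in[0,1]$. Define
\begin{equation}\label{defs}
\begin{gathered}
b_j=\int(1-u)\Pi_j,\qquad e_j=\int u\Pi_j,\qquad b=\int(1-u)\lambda^{m-1},\qquad e=\int u\lambda^{m-1},\\
\Lambda=\frac be,\qquad\theta=\frac{z^{m-1}}e,\qquad D=\prod_{k=1}^ma_k,\qquad T=\frac{z^m}D,\qquad\sigma=\sum_{k=1}^m(1-a_k),\\
\Phi(x)=\prod_{k=1}^m\max\{a_k,x\},\qquad I_j=\int_0^{a_j}\left(\frac{\Phi(x)}D-1\right)dx .
\end{gathered}
\end{equation}
If $K$ is binomial with parameters $m-1$ and $1-z$, then $\lambda^{m-1}=\E(1-u)^K$. Hence $b=\E\frac1{2+K}$ and $e=\E\frac1{(1+K)(2+K)}$. If $m=1$ or $z=1$, then $K=0$ and $\theta=2$.

\begin{lemma}\label{tech}
Suppose that $\theta\le1$, so that $m\ge2$ and $z<1$. Then:
\begin{itemize}
\item[(i)] $\Lambda=m(1-z)-z(1-\theta)$, $\Lambda\ge3/2$, and $\Lambda(\Lambda-1)\ge z(2-\theta)$.
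\item[(ii)] $b_j\ge\Lambda e_j$ for every $j$.
\item[(iii)] $\displaystyle\sum_ja_j\bigl[e_j(\sigma+I_j)-b_j\bigr]\ge\frac{z(1-\theta)}T\sum_ja_je_j$.
\end{itemize}
\end{lemma}

\begin{proof}
Integrating the derivative of $u\prod_k\lambda_k$ gives, for each $j$,
\begin{equation}\label{parts}
b_j+a_je_j-\sum_k(1-a_k)e_k=D .
\end{equation}

(i) The formula for $\Lambda$ is (\ref{parts}) with all $a_k=z$. Reweight the law of $K$ in proportion to $1/((1+K)(2+K))$. The new law has mean $\Lambda-1$, mass $\theta/2$ at $0$, and mass
\[
\frac{\theta(m-1)(1-z)}{6z}\le\frac{\Lambda-1+z(2-\theta)}{6z}
\]
at $1$. Therefore $\Lambda-1\ge1-\theta/2\ge1/2$, and also
\[
\Lambda-1\ge2-\theta-\frac{\Lambda-1+z(2-\theta)}{6z}.
\]
The latter gives $\Lambda-1\ge\frac{5z}{6z+1}(2-\theta)\ge\frac57z(2-\theta)$. Multiply by $\Lambda\ge3/2$.

(ii) The function $(1-u-\Lambda u)\lambda^{m-1}$ has integral zero and changes sign once, from positive to negative. Its integral against the nonincreasing function $\Pi_j/\lambda^{m-1}$ is thus nonnegative.

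(iii) For $k\ne j$ let $f_{kj}=\int u^2\Pi_j/\lambda_k$. This is symmetric in $k$ and $j$, and $e_j-e_k=(a_k-a_j)f_{kj}$. By (\ref{parts}),
\[
\sigma e_j-b_j=a_je_j-D+\sum_{k\ne j}(1-a_k)(a_k-a_j)f_{kj}.
\]
Multiply by $a_j$, sum, and combine the two terms of each pair. The left side of (iii) becomes
\begin{equation}\label{terms}
\sum_j\Bigl[a_j^2e_jJ_j-\sum_{k<j}(a_j-a_k)^2f_{kj}-a_jD\Bigr],\qquad J_j=1+I_j/a_j .
\end{equation}
Fix $j$. For $k<j$ set $x_k=1-a_k/a_j$ and $\xi_k(u)=x_k(1-u)/\lambda_k(u)\in[0,x_k]$. Then $J_j$ is the right side of Lemma \ref{product}. The sign change argument of (ii), applied to $2u(1-u)-u^2$, gives $f_{kj}\le2\int u(1-u)\Pi_j/\lambda_k$. So Lemma \ref{product} yields
\[
e_jJ_j-\sum_{k<j}x_k^2f_{kj}\ge\int u\Pi_j\Bigl(J_j-2\sum_{k<j}x_k\xi_k\Bigr)\ge\int u\Pi_j\prod_{k<j}(1-\xi_k).
\]
For $k<j$ we have $\lambda_k(1-\xi_k)=(a_k/a_j)\lambda_j\ge(a_k/z)\lambda$. With (\ref{lam}) for $k>j$, the last integral is at least $D/(a_j\theta)$. Thus term $j$ of (\ref{terms}) is at least
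\[
a_jD(1/\theta-1)=a_je\,z(1-\theta)/T .
\]
Finally, $e\ge e_j$ by (\ref{lam}).
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Suppose that all sellers charge $P_C$. Then (E3) requires $P_M\ge P_C+c$, and $P_M=P_C+c$ satisfies (E2) and (E3). By (\ref{profit}), a deviation to $P_C+c$ is unprofitable exactly when $c\le\kappa P_C/N$. This proves (a).

For the rest, write $\ell=P_C$ and $r=P_M$. Fix an equilibrium in which some seller exceeds $\ell$ with positive probability. We show that $\ell\le P^*$, with strict inequality if $N=2$. Together with Proposition \ref{asym}, this proves (b) and (c).

\medskip\noindent\textbf{Step 1: no price exceeds $r$.}
All profits are positive, since a seller can charge $\ell$. At a price $p>r$, seller $i$ sells the quantity $\alpha_i(p)$. Suppose that the highest point $\bar p$ of all supports exceeds $r$. A seller with $\bar p$ in her support has positive profit only if all her rivals have atoms at $\bar p$. The same applies to those rivals, so everybody has an atom at $\bar p$. As $\bar p>\ell$, undercutting is then profitable.

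So $\ell<r$, all prices lie in $[\ell,r]$, and (\ref{profit}) applies. Let $V_k\ge r$ be the equilibrium value of $u_k$.

\medskip\noindent\textbf{Step 2: a deviation for searchers.}
Let $Q_k$ be the number of rivals of $k$ whose price is strictly below $r$, and define
\[
a_k=\Pr(p_k=r),\qquad b_k=\E\frac1{1+Q_k},\qquad y_k=\frac{\E(r-p_k)}\kappa .
\]
In Step 6 this notation will agree with (\ref{defs}). If $Q_{jk}$ counts the prices below $r$ among sellers other than $j$ and $k$, then
\begin{equation}\label{bdiff}
b_j-b_k=(a_k-a_j)\,\E\frac1{(1+Q_{jk})(2+Q_{jk})}.
\end{equation}
For a set of $n$ sellers, expanding the products gives the identity
\begin{equation}\label{cheb}
\sum_k(nb_k-1)\Bigl(y_k-\frac\ell n\Bigr)=\sum_{j<k}(b_j-b_k)(y_j-y_k)+\Bigl(\sum_kb_k-1\Bigr)\Bigl(\sum_ky_k-\ell\Bigr).
\end{equation}
Let $\Gamma_N$ be this quantity for the set of all $N$ sellers.

Consider the rule that stops at the first quote strictly below $r$, or when the stores run out. It makes a paid visit to $k$ exactly when $k$ is not first and no rival priced below $r$ precedes $k$. This event has probability $b_k-1/N$ and is independent of $p_k$. The visit saves $r-p_k$ and costs $c=\kappa P^*/N$. So (E2) gives $\sum_k(Nb_k-1)(y_k-P^*/N)\le0$, that is,
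\[
\Gamma_N\le(P^*-\ell)\sum_k(b_k-1/N).
\]
The last sum is positive if some $a_k$ is. Consequently,
\begin{equation}\label{goal}
\text{if some $a_k>0$ and $\Gamma_N\ge0$, then $\ell\le P^*$.}
\end{equation}

\medskip\noindent\textbf{Step 3: some seller charges $\ell$ for sure.}
The other sellers then win no shoppers above $\ell$, so they use only $\ell$ and $r$. Some $a_i$ is positive. For each such $i$ we have $Q_i\ge1$ and $r=V_i\ge u_i(\ell)=\ell(1+\kappa b_i)$. After a first quote $r$ from seller $i$, the rule of Step 2 finds $\ell$ in $\E[N/(1+Q_i)]=Nb_i$ further visits on average. Its gain is
\[
r-\ell-cNb_i\ge\kappa b_i(\ell-P^*).
\]
Hence (E2) gives $\ell\le P^*$.

For $N=2$ this case cannot occur. There $r\ge\ell(1+\kappa/2)$, and the seller at $\ell$ earns $\ell(1+\kappa/2)+\kappa\ell a_i/2$. This is less than $r(1+\kappa a_i)$, which she can approach by pricing just below $r$.

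\medskip\noindent\textbf{Step 4: the shape of the remaining equilibria.}
From now on nobody charges $\ell$ for sure. The support arguments in this step are of the kind used in \cite{BKV}. An atom at the bound followed by a gap is familiar from all-pay auctions with caps \cite{CG}.

First, every support contains $r$. Let $t>\ell$ be the smallest upper end of a support, say that of seller $j$, and suppose $t<r$. No rival uses a price in $(t,r)$, since it wins no shoppers. Since $V_j\ge r>t$, with positive probability all rivals of $j$ charge at least $t$. A rival with an atom at $t$ must win some shoppers there. Then $j$ would have an atom at $t$ too, and would gain by undercutting. So no rival has mass in $[t,r)$, and $j$ gains by pricing above $t$. This is a contradiction.

Second, there is no atom at any $p\in(\ell,r)$. Such an atom would make every rival's profit jump down at $p$. The rivals would avoid some interval $[p,p+\varepsilon)$, and the owner of the atom would gain by raising it.

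Third, some seller has no atom at $r$, since otherwise undercutting $r$ pays. Number the sellers $0,\dots,N-1$ so that $0=a_0\le a_1\le\dots\le a_{N-1}$. Letting prices tend to $r$ gives
\[
V_k=r\quad(k\ge1),\qquad V_0=r+\kappa\delta,\qquad\text{where }D=\prod_{k\ge1}a_k,\quad\delta=rD .
\]
Shoppers pay $p_{\min}$, so summing the equalities $\E u_k(p_k)=V_k$ gives
\begin{equation}\label{sumy}
\sum_ky_k=\E p_{\min}-\delta .
\end{equation}

Let $G_k(p)=\Pr(p_k>p)$ and $H=\prod_kG_k$. These functions are positive and continuous on $[\ell,r)$. Define
\[
\phi(p)=\frac{\kappa pH(p)}{r-p},\qquad\psi(p)=\phi(p)\,\frac{r-p}{V_0-p}.
\]
On $(\ell,r)$ we have $\alpha_k=H/G_k$. So there (E1) says that $G_k\ge\phi$ for $k\ge1$ and $G_0\ge\psi$, with equality on the respective supports.

Let $\underline p$ be the infimum of all support points in $(\ell,r)$. Every $p\in(\underline p,r)$ is in the support of some seller $k\ge1$. Otherwise $u_0$ would be strictly increasing near $p$, so nobody would use prices near $p$. The seller with the nearest support point below $p$ would then gain by moving up to $p$.

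It follows that $\phi=\min_{k\ge1}G_k$ on $[\underline p,r)$, so $\phi$ and $\psi$ are nonincreasing there. Suppose that $k\ge1$, $p\in(\underline p,r)$ and $G_k(p)>a_k$. The last point $p'\ge p$ with $G_k(p')=G_k(p)$ is below $r$ and is in the support of $F_k$. Thus $G_k(p)=\phi(p')\le\phi(p)$. The same argument applies to seller $0$ with $\psi$. Hence
\begin{equation}\label{shape}
G_0=\psi,\qquad G_1=\phi,\qquad G_k=\max\{a_k,\phi\}\quad(k\ge1)\qquad\text{on }[\underline p,r).
\end{equation}
All the $G_k$ are constant on $[\ell,\underline p]$. In particular $y_1\ge\dots\ge y_{N-1}$. By (\ref{bdiff}), also $b_0\ge\dots\ge b_{N-1}$.

\medskip\noindent\textbf{Step 5: equal profits ($D=0$).}
Here $\psi=\phi$, so $y_0=y_1$. By (\ref{sumy}), $\sum_ky_k=\E p_{\min}>\ell$. All terms on the right of (\ref{cheb}) are nonnegative, so $\Gamma_N\ge0$. If some $a_k>0$, we conclude by (\ref{goal}).

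If all $a_k=0$, which is automatic for $N=2$, then (\ref{shape}) shows that the prices are identically distributed. One more search after a first quote close to $r$ must not pay, so $\kappa y_k\le c$. Therefore $\ell<\sum_ky_k\le P^*$.

\medskip\noindent\textbf{Step 6: seller $0$ earns more than the others ($D>0$).}
We show that $N\ge3$ and $\Gamma_N\ge0$. By (\ref{goal}), this completes the proof.

\smallskip\noindent\emph{The atoms at the minimum.}
Let $z=G_1(\ell)$ and $w=G_0(\ell)$. By (\ref{shape}), $0<w<z\le1$. Let $1,\dots,m$ be the sellers $k\ge1$ with $a_k\le z$. Each of them has mass $1-z$ at $\ell$.

A seller $k>m$ uses only $\ell$ and $r$, and has less mass at $\ell$ than seller $1$. The calculation (\ref{bdiff}), applied to ties at $\ell$, gives $u_k(\ell)<u_1(\ell)\le r$. So she charges $r$ for sure. We can therefore use the notation (\ref{defs}), in which $D$ and $b_1,\dots,b_m$ keep their present meaning. By (\ref{bdiff}), $b_0-b_j=a_je_j$ for $1\le j\le m$.

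Seller $0$ has an atom at $\ell$. The profits of sellers $0$ and $1$, at $\ell$ and just above $\underline p$, satisfy
\begin{align*}
\ell\bigl(1+\kappa(b+ze)\bigr)&=V_0=\underline p\,(1+\kappa z^m),\\
\ell\bigl(1+\kappa(b+we)\bigr)&\le r=\underline p\,(1+\kappa wz^{m-1}).
\end{align*}
Subtracting gives $\ell e\ge\underline p\,z^{m-1}$, so $\theta\le1$ and Lemma \ref{tech} applies. In particular $m\ge2$, so $N\ge3$. Also $z<1$, so seller $1$ uses $\ell$ and the inequality above is an equality. With $h=\kappa z^m$, the four equalities give
\begin{equation}\label{floor}
\theta=\ell/\underline p,\qquad\underline p-\ell=\kappa\ell b,\qquad\delta=\ell e(z-w),\qquad h\Lambda=z(1-\theta).
\end{equation}

\smallskip\noindent\emph{The expected discounts.}
As $p$ runs from $\underline p$ to $r$, the value $x=\phi(p)$ falls from $z$ to $a_1$. By (\ref{shape}), $p(1+\kappa\Phi(x))=V_0$. Hence
\begin{equation}\label{param}
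\frac{r-p}{\kappa\delta}=\frac{\Phi(x)/D-1}{1+\kappa\Phi(x)},\qquad G_1(p)-G_0(p)=\frac{\delta x}{p\,\Phi(x)},\qquad\frac{dp}p=-\frac{\kappa\,d\Phi}{1+\kappa\Phi}.
\end{equation}
Define
\[
\zeta=\frac w{z-w}=\frac{r-\underline p}{\kappa\delta}=\frac{T-1}{1+h}.
\]
With probability $z^mw$ nobody charges $\ell$. So, by (\ref{floor}), $\E p_{\min}-\ell\ge(\underline p-\ell)z^mw=\delta h\Lambda\zeta$. Since $y_k=0$ for $k>m$, equation (\ref{sumy}) gives
\begin{equation}\label{total}
\sum_{k=0}^my_k-\ell\ge\delta(h\Lambda\zeta-1).
\end{equation}

Next, $y_0-y_1=\kappa^{-1}\int_\ell^r(G_1-G_0)\,dp$, and $[\ell,\underline p]$ contributes $\delta\Lambda$ to this by (\ref{floor}). For $1\le j\le m$, seller $j$ differs from seller $1$ only in moving the prices with $x\in(a_1,a_j)$ up to $r$. So (\ref{param}) yields
\[
\frac{y_0-y_1}\delta=\Lambda+\int_{a_1}^z\frac{x\,d\Phi}{\Phi(1+\kappa\Phi)},\qquad
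\frac{y_1-y_j}\delta=\int_{a_1}^{a_j}\frac{\Phi/D-1}{1+\kappa\Phi}\,dx .
\]
We have $\int_{a_1}^zx\,d\Phi/\Phi=\sum_{k=1}^m(z-a_k)$. By Lemma \ref{tech}(i) and (\ref{floor}), adding $\Lambda$ to this sum gives $\sigma-h\Lambda$. Therefore
\begin{equation}\label{gap}
\frac{y_0-y_j}\delta=\sigma-h\Lambda+I_j-R_j,
\end{equation}
where
\[
R_j=\int_{a_1}^z\frac{\kappa x\,d\Phi}{1+\kappa\Phi}+\int_{a_1}^{a_j}\Bigl(\frac\Phi D-1\Bigr)\frac{\kappa\Phi}{1+\kappa\Phi}\,dx .
\]
The first integral is at most $z\kappa(z^m-D)/(1+\kappa D)=zh(T-1)/(T+h)\le zh\zeta$. The second is at most $(z-a_1)h\zeta$, and $a_1\ge z/T$. Thus
\begin{equation}\label{rem}
R_j\le h\zeta z(2-1/T).
\end{equation}

\smallskip\noindent\emph{The sellers $0,\dots,m$.}
Let $\Gamma$ be the quantity (\ref{cheb}) for these $m+1$ sellers. Some price is always below $r$, so $\sum_{k=0}^m(1-a_k)b_k=1$. Hence $\sum_{k=0}^mb_k-1=\sum_{j=1}^ma_jb_j$. On the right of (\ref{cheb}), drop the nonnegative terms of the pairs that do not contain seller $0$. By (\ref{total}) and (\ref{gap}),
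\[
\frac\Gamma\delta\ge\sum_{j=1}^ma_j\bigl[e_j(\sigma-h\Lambda+I_j-R_j)+b_j(h\Lambda\zeta-1)\bigr].
\]
Apply Lemma \ref{tech}(ii) and (iii), the bound (\ref{rem}), and the identities $z(1-\theta)=h\Lambda$ and $T-1=(1+h)\zeta$. This gives
\[
\frac\Gamma\delta\ge h\zeta\left[\Lambda^2-2z-\frac{\Lambda(1+h)-z}T\right]\sum_{j=1}^ma_je_j .
\]
Since $T\ge1$ and $\Lambda>z$, the bracket is at least $\Lambda^2-\Lambda(1+h)-z=\Lambda(\Lambda-1)-z(2-\theta)$. This is nonnegative by Lemma \ref{tech}(i). So $\Gamma\ge0$.

\smallskip\noindent\emph{The sellers who always charge $r$.}
Let $Q$ count the prices below $r$ among sellers $1,\dots,m$, and let $b_*=\E\frac1{2+Q}$. Then $b_k=b_*$ for $k>m$, and
\[
\sum_{k=0}^mb_k=\E\Bigl[1+\frac{m-Q}{2+Q}\Bigr]=(m+2)b_* .
\]
Put $Y=\sum_{k=0}^mb_ky_k-\ell b_*$. Expanding the left side of (\ref{cheb}) and using (\ref{total}),
\[
\Gamma_N=\Gamma+(N-m-1)Y,\qquad(m+1)Y=\Gamma+\sum_{k=0}^my_k-\ell+\ell b_*\ge\ell b_*-\delta .
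\]
By (\ref{lam}) and $\lambda\ge z$, we have $b_*=\int(1-u)\prod_{k=1}^m\lambda_k\ge zb/T$. Lemma \ref{tech}(i) gives $\Lambda(\Lambda-1)\ge z(1-\theta)=h\Lambda$, so $1+h\le\Lambda$. By (\ref{floor}),
\[
\delta=\frac{\ell ez}{1+\zeta}=\frac{\ell ez(1+h)}{T+h}\le\frac{\ell zb}T\le\ell b_* .
\]
Hence $Y\ge0$ and $\Gamma_N\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{hetero}]
If all sellers charge $P_C$, then $r(t)=P_C+t$. Each seller earns $P_C/N$, and a deviation to $P_C+t$ earns $(P_C+t)S(t)/N$. So this profile is an equilibrium if $P_C\ge P^*_S$. Let $t^*$ attain the maximum defining $P^*_S$. If $P_C<P^*_S$, the deviation to $P_C+t^*$ is profitable. It is also feasible, since $P^*_S+t^*=t^*/(1-S(t^*))\le\bar c/\mu<M$.

Now let $F$ be a symmetric equilibrium whose support has upper end $\bar p>P_C$. It remains to show that
\[
P_C<\E p_{\min}\le P^*_S<A\le\mathrm{EPO}.
\]
The first inequality is clear. Each seller earns $A/N$. For fixed prices and a fixed order of visits, a consumer with a lower cost sees weakly more quotes and buys at the lowest. So the expected price paid is nondecreasing in the search cost, and lies between $\E p_{\min}$ and the EPO. This gives the last inequality.

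There is no atom at $\bar p$, since undercutting it would lose no customer and win a positive mass of shoppers. Hence $\bar t=\bar p-\mathrm{EPO}>0$ and $r(\bar t)=\bar p$. Let $p\uparrow\bar p$ along optimal prices. The mass of first visitors who accept $p$ tends to $S(\bar t)/N$, as $S$ is left continuous. Any other sale requires some rival to charge at least $p$, and the probability of this tends to zero. So $A=\bar pS(\bar t)$, and in particular $S(\bar t)>0$. Consumers with cost at least $\bar t$ accept their first quote. Therefore
\[
(\mathrm{EPO}+\bar t)\,S(\bar t)=A\ge S(\bar t)\,\mathrm{EPO}+(1-S(\bar t))\,\E p_{\min}.
\]
This gives $\E p_{\min}\le\bar tS(\bar t)/(1-S(\bar t))\le P^*_S$.

Finally we show that $A>P^*_S$. If $r(t^*)>M$, a deviation to $M$ gives
\[
A\ge MS(t^*)>\bar cS(t^*)/\mu\ge P^*_S .
\]
Otherwise, let a seller draw $p$ from $F$ and charge $\max\{p,r(t^*)\}$. No consumer with cost at least $t^*$ changes where she buys: whenever the price is raised, she accepts both the old and the new one. Those among them who visit this seller first pay an extra $\E(r(t^*)-p)^+=t^*$. So the seller gains at least $t^*S(t^*)/N$ from this group.

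From the other consumers she loses at most her whole revenue $(1-S(t^*))A_-/N$, where $A_-$ is the average price they pay in equilibrium. The deviation is unprofitable, so $A_-\ge P^*_S$. Expected payments are nondecreasing in the search cost. They are not almost everywhere constant, since a mass $\mu$ pays $\E p_{\min}$ and a mass $S(\bar t)>0$ pays $\mathrm{EPO}>\E p_{\min}$. Hence $A>A_-\ge P^*_S$.
\end{proof}

\end{document}
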